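# A RANDOMIZED WORKING-SET ALGORITHM AND A SQUARE-ROOT LAW FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations of individual functions needed to find a feasible $\varepsilon$-Fritz John point of a nonconvex program with $m$ inequality constraints, at most $s\ge2$ of which are within $\varepsilon$ of being active at any feasible point. The gradients are bounded and Lipschitz, a feasible starting point with bounded optimality gap is given, and no constraint qualification is assumed. For small $\varepsilon$ and $\ln m\le\varepsilon^{-1/4}$, a randomized working-set algorithm that evaluates only at feasible points needs
$$O(\sqrt s\,\varepsilon^{-2})+\tilde O\big(m\varepsilon^{-3/2}+\min\{s\varepsilon^{-5/3},\varepsilon^{-3}\}\big)$$
evaluations. In sufficiently high dimension, every randomized algorithm needs $\Omega(\sqrt s\,\varepsilon^{-2}+m\varepsilon^{-3/2})$. Hence, for fixed $m$ and $s$, the optimal count is $\Theta(\sqrt s\,\varepsilon^{-2})$ as $\varepsilon\to0$. The bounds agree up to logarithms if $s\le\varepsilon^{-2/3}$, $s\le m\varepsilon^{1/6}$ or $m\ge\varepsilon^{-3/2}$. Otherwise they differ by a factor of at most $\tilde O(\varepsilon^{-1/6})$.

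## 1. Introduction

We study the inequality constrained problem
$$(\mathrm{NIO})\qquad \min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i\in I:=\{1,\dots,m\},$$
where the functions $f_i:\mathbb R^n\to\mathbb R$ are smooth and possibly nonconvex. Write $X$ for the feasible set, $I_0=\{0\}\cup I$ and $g_i=\nabla f_i$.

A standard way to make an iteration cheaper is to restrict it to a *working set* of nearly active constraints. Guo, Shan and Yan [10] do this in a hybrid SQP algorithm, using the identification technique of [8], and assess the algorithm largely by counting function evaluations. Their analysis concerns convergence and does not quantify the saving. Two questions arise. How much must be paid for the constraints outside the working set? Must the constraints inside it be evaluated at every step?

To make these questions precise, let an *evaluation* return $(f_i(x),g_i(x))$ for one index $i\in I_0$ and one point $x$. Other computations, including the solution of explicit convex subproblems, are not counted. A point $x\in X$ is an *$\varepsilon$-Fritz John ($\varepsilon$-FJ) point* if some probability vector $\lambda$ on $I_0$ satisfies
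$$\Big\|\sum_{i\in I_0}\lambda_ig_i(x)\Big\|\le\varepsilon,\qquad \sum_{i\in I}\lambda_i|f_i(x)|\le\varepsilon. \tag{1}$$

**Assumption 1.** Each $g_i$ is $1$-Lipschitz and satisfies $\|g_i\|\le1$ on $\mathbb R^n$. A point $x^0\in X$ with $f_0(x^0)-\inf_Xf_0\le1$ is given.

**Assumption 2.** At each $x\in X$, at most $s$ indices $i\in I$ satisfy $f_i(x)\ge-\varepsilon$.

Assumption 2 is no restriction when $s=m$. Let $N(m,s,\varepsilon)$ be the least number of evaluations with which a randomized algorithm finds an $\varepsilon$-FJ point with probability at least $3/4$, for every such problem in every dimension.

Methods that evaluate all constraints at each iteration reach residuals of the type (1) in $O(\varepsilon^{-2})$ iterations [3, 12], which costs $O(m\varepsilon^{-2})$ evaluations. The exponent of $\varepsilon$ is optimal even without constraints [4]. Constraint sampling is analyzed in [7] for a noisy oracle, with order $\varepsilon^{-5}$. For the maximum of $m$ smooth *convex* functions, Carmon et al. [5, 6] determine the complexity, up to logarithms, when $m$ is large. For an unconstrained *average* of $m$ nonconvex functions, variance reduction gives $O(m+\sqrt m\,\varepsilon^{-2})$ [9], and this is optimal [14].

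The result for averages does not transfer directly to (NIO). Multiplier estimates react sharply to small changes in constraint values, and a constraint that is not evaluated may be violated. We show that a square-root law holds nevertheless.

**Theorem 1.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $2\le s\le m$ and $\ln m\le\varepsilon^{-1/4}$, then*
$$c\big(\sqrt s\,\varepsilon^{-2}+m\varepsilon^{-3/2}\big)\le N(m,s,\varepsilon)\le C\sqrt s\,\varepsilon^{-2}+\tilde O\big(m\varepsilon^{-3/2}+\min\{s\varepsilon^{-5/3},\varepsilon^{-3}\}\big).$$
*The upper bound is attained by an algorithm that evaluates only at feasible points and whose output, whenever it stops, is an $\varepsilon$-FJ point. The lower bound allows evaluations anywhere.*

Thus, at high accuracy, the optimal cost is governed by the square root of the number of nearly active constraints. Both of our upper bounds rest on one observation: *a change in the multipliers can itself be converted into descent*. The work of tracking the multipliers is then paid for by the progress that their movement produces.

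**Remark 1.** After normalizing its multipliers, a feasible $\varepsilon$-KKT point is an $\varepsilon$-FJ point, so the lower bound also applies to KKT points. Conversely, suppose that some $d$ with $\|d\|\le1$ satisfies $f_i(x)+g_i(x)^Td\le-\sigma$ for all $i\in I$, where $\sigma>2\varepsilon$. Then (1) gives $\lambda_0\ge(\sigma-2\varepsilon)/(1+\sigma)$, and $x$ is an $(\varepsilon/\lambda_0)$-KKT point.

Section 2 describes the algorithm. Sections 3 and 4 analyze its two versions, Section 5 proves the lower bound, and Section 6 concludes.

Throughout, $\varepsilon$ is smaller than a suitable absolute constant and $\ln m\le\varepsilon^{-1/4}$. The letters $c,C$ denote positive absolute constants. We put
$$\Lambda=\ln(m/\varepsilon),\qquad \mu=\frac{\varepsilon}{40\Lambda},\qquad\theta=\frac1\mu,$$
and $\tilde O$ hides powers of $\Lambda$. Note that $\varepsilon^2/\mu\le80\varepsilon^{3/4}$.

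## 2. Description of algorithm

The algorithm keeps a base point $z$ at which all constraints have been evaluated. Define
$$\ell_i(x)=f_i(z)+g_i(z)^T(x-z)+2\mu,\qquad i\in I.$$
For $\|x-z\|\le2\sqrt\mu$, Assumption 1 gives
$$f_i(x)\le\ell_i(x)\le f_i(x)+4\mu,\qquad\|g_i(x)-\nabla\ell_i\|\le2\sqrt\mu. \tag{2}$$

Given an iterate $x^k$ and a working set $I_k\subseteq I$, let $F_i=f_i$ for $i\in\{0\}\cup I_k$, and $F_i=\ell_i$ otherwise. The multiplier estimate is
$$p_i=\exp\big(\theta(F_i(x^k)+\varepsilon/4)\big)\quad(i\in I),\qquad p_0=1-\sum_{i\in I}p_i. \tag{3}$$
Let $a_i=\nabla F_i(x^k)$, let $A$ be the matrix with rows $a_i^T$, and write
$$u_i(d)=F_i(x^k+d)-F_i(x^k)=a_i^Td+\rho_i(d).$$
Then $|\rho_i(d)|\le\|d\|^2/2$ and $\|\nabla\rho_i(d)\|\le\|d\|$. Finally, put
$$\Psi_\alpha(u)=\frac1\alpha\ln\sum_{i\in I_0}p_ie^{\alpha u_i},$$
which is nondecreasing in $\alpha>0$.

Each iteration uses a radius $r=r_k\in[\varepsilon/16,\sqrt\mu]$. A step $d$ is *admissible* if
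$$\|d\|\le r\quad\text{and}\quad\Psi_\theta(Ad)\le\mu.$$
This can be checked without any evaluation.

**Algorithm 1** (version A or B)

Data: $x=x^0\in X$.

**Step 0.** Evaluate all constraints at $x$. If $\max_{i\in I}f_i(x)\le-\varepsilon/2$, set $x^1=z=x$, $k=1$, and go to Step 1. Otherwise let $v$ be the shortest vector in the convex hull of $\{g_i(x):i\in I,\ f_i(x)\ge-\varepsilon\}$. If $\|v\|\le\varepsilon$, stop with $x$. If not, replace $x$ by $x-\varepsilon v/(4\|v\|)$ and repeat Step 0.

**Step 1.** If $\|x^k-z\|>\sqrt\mu$, set $z=x^k$ and evaluate all constraints there. In version A, let $I_k=\{i\in I:\ell_i(x^k)\ge-\varepsilon/2\}$. In version B, let $I_k=I$.

**Step 2.** Evaluate $f_i$ at $x^k$ for $i\in\{0\}\cup I_k$, and compute $p$ from (3).

**Step 3.** Compute $d$ by Procedure A (Section 3) or Procedure B (Section 4). If the procedure generates an inadmissible step, abandon it at once, set $x^{k+1}=x^k$, increase $k$, and go to Step 1.

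**Step 4.** Evaluate $f_i$ at $x=x^k+d$ for $i\in\{0\}\cup I_k$. Stop with $x$ if some probability vector $\lambda$ satisfies
$$\Big\|\sum_{i\in I_0}\lambda_i\nabla F_i(x)\Big\|+2\sqrt\mu\sum_{i\in I\setminus I_k}\lambda_i\le\varepsilon,\qquad\sum_{i\in I}\lambda_i|F_i(x)|\le\varepsilon-4\mu. \tag{4}$$

**Step 5.** If $\Psi_\theta(u(d))\le-\varepsilon r/16$, *accept* the step and set $x^{k+1}=x^k+d$. Otherwise set $x^{k+1}=x^k$. Increase $k$ and go to Step 1.

**Remark 2.** Step 0 is a classical feasible direction step [17], and (3) is the multiplier of an exponential penalty [11]. The use of linearizations to approximate such weights in a ball of radius $\sqrt\mu$ comes from [6].

Each $i\in I\setminus I_k$ has $p_i\le e^{-\theta\varepsilon/4}=(\varepsilon/m)^{10}$. Hence
$$\sum_{i\in I\setminus I_k}p_i\le\varepsilon^{10}. \tag{5}$$

**Lemma 2.1.** *Suppose that Assumption 1 holds.*

*(i) Step 0 uses $O(m/\varepsilon)$ evaluations, and $p_0>0$ in every iteration.*

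*(ii) Every evaluation is made at a feasible point. If the algorithm stops, its output is an $\varepsilon$-FJ point.*

*(iii) Summed over the accepted steps, $\sum-\Psi_\theta(u(d))\le6$ and $\sum r_k\le96/\varepsilon$.*

*Proof.* Consider a move in Step 0. If $f_i(x)\ge-\varepsilon$, then $g_i(x)^Tv\ge\|v\|^2$, so $f_i$ decreases by at least $\varepsilon^2/4-\varepsilon^2/32\ge\varepsilon^2/5$. The other constraints remain below $-3\varepsilon/4$. Therefore Step 0 stays feasible and makes at most $3/\varepsilon$ moves, of total length less than $1$. In particular, $f_0(x^1)\le\inf_Xf_0+2$, and $p_0\ge1-\varepsilon^{10}$ when $k=1$.

Suppose that $p_0>0$ in iteration $k$, and let $d$ be admissible. Then $p_ie^{\theta a_i^Td}\le e$ for every $i$. By (2) and (3),
$$f_i(x^k+d)\le F_i(x^k+d)\le-\varepsilon/4+\mu+r^2/2<0,\qquad i\in I.$$
So $x^k+d$ is feasible. Moreover, (2) shows that (4) implies (1). A stop in Step 0 also gives (1).

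Now let $d$ be accepted. Put
$$\eta=-\Psi_\theta(u(d)),\qquad\gamma=e^{-\theta\eta/2},\qquad a=p_0e^{\theta u_0(d)}\le\gamma^2.$$
Since $\theta\eta/2\ge r\ge\varepsilon/16$, we have $\gamma\le1-\varepsilon^{10}$. The next multiplier estimate $p^+$ satisfies $p_i^+\le p_ie^{\theta u_i(d)}$ for $i\in I_{k+1}$. Applying (5) to $p^+$ gives
$$p_0^+\ge1-\varepsilon^{10}-(\gamma^2-a)\ge\gamma-\gamma^2+a\ge a/\gamma>0.$$
This proves (i) and (ii) by induction.

The last inequality also shows that $f_0(x^k)-\mu\ln p_0$ decreases by at least $\eta/2$. This quantity is unchanged when no step is accepted, is initially at most $\inf_Xf_0+3$, and is always at least $\inf_Xf_0$. Part (iii) follows. ∎

The next lemma supplies the complementarity half of (4).

**Lemma 2.2.** *Let $d$ be admissible and $x=x^k+d$. Let $\lambda$ be a positive probability vector with $\|\sum\lambda_i\nabla F_i(x)\|\le\varepsilon$. Suppose that some $w$ with $(\varepsilon+r)\|w\|\le6\mu$ satisfies*
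$$\lambda_i\le e^4p_i\exp\big(\theta a_i^T(d+w)\big),\qquad i\in I_0.$$
*Then $\sum_{i\in I}\lambda_i|F_i(x)|\le\varepsilon-4\mu$.*

*Proof.* Put $c_i=\mu-\mu\ln p_i-a_i^Td$. Admissibility gives $c_i\ge0$ for $i\in I_0$, and (3) gives $|F_i(x)|\le\varepsilon/4+c_i$ for $i\in I$. By hypothesis, $c_i\le5\mu-\mu\ln\lambda_i+a_i^Tw$. Since $\|\sum\lambda_ia_i\|\le\varepsilon+r$,
$$\sum_{i\in I}\lambda_i|F_i(x)|\le\varepsilon/4+5\mu+\mu\ln(m+1)+6\mu\le\varepsilon-4\mu.\qquad∎$$

## 3. Global convergence and the square-root bound

Procedure A decreases the model
$$Q(d)=\psi(d)+R(d),\qquad\psi(d)=\Psi_{4\theta}(Ad),\qquad R(d)=\sum_{i\in I_0}p_i\rho_i(d).$$
The function $\psi$ is convex and known. The function $R$ is the nonlinear remainder of the Lagrangian, as in Robinson's method [16]. It is an average with *fixed* weights, so its gradient can be tracked by the recursive estimator of [13, 9]. We have $\nabla R(0)=0$, and $\nabla R$ is $1$-Lipschitz.

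The multiplier of the model is
$$\lambda_i(d)=p_i\exp\big(4\theta(a_i^Td-\psi(d))\big),\qquad\text{so that}\qquad\nabla\psi(d)=\sum\lambda_i(d)a_i.$$
The exponent $4\theta$ is deliberately larger than majorization requires. This produces the last term in the next lemma.

**Lemma 3.1.** *If $\|d\|\le r$, then*
$$\Psi_\theta(u(d))\le Q(d)+\frac{r^4}{4\mu}-\frac\mu4\sum_{i\in I_0}\big(\sqrt{\lambda_i(d)}-\sqrt{p_i}\big)^2.$$

*Proof.* By the Cauchy–Schwarz inequality,
$$\Psi_\theta(u(d))\le\Psi_{2\theta}(Ad)+\Psi_{2\theta}(\rho(d)).$$
The numbers $\rho_i(d)$ lie in an interval of length $r^2$, so Hoeffding's lemma gives $\Psi_{2\theta}(\rho(d))\le R(d)+\theta r^4/4$. By the definition of $\lambda(d)$,
$$\Psi_{2\theta}(Ad)=\psi(d)+\frac\mu2\ln\sum\sqrt{p_i\lambda_i(d)}.$$
Finally, $\sum\sqrt{p_i\lambda_i}=1-\frac12\sum(\sqrt{\lambda_i}-\sqrt{p_i})^2$ and $\ln t\le t-1$. ∎

Let $s_k=|I_k|+1$, and set
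$$h=\varepsilon/16,\qquad\tau=\big\lfloor\min\{\sqrt{s_k},\,4(\mu/\varepsilon^2)^{1/3}\}\big\rfloor,\qquad r=\tau h.$$
For small $\varepsilon$ we have $\tau\ge1$ and
$$r^3\le\varepsilon\mu/64,\qquad r\le\sqrt\mu/32,\qquad\varepsilon\le\sqrt\mu. \tag{6}$$

**Procedure A.** Set $d_0=v_0=0$. For $l=0,\dots,\tau-1$:

(a) Let $d_{l+1}$ minimize $\psi(d)+v_l^Td$ subject to $\|d-d_l\|\le h$. Put $G_l=\nabla\psi(d_{l+1})+v_l$.

(b) If $\|G_l\|\le\varepsilon/4$ or $l=\tau-1$, return $d=d_{l+1}$.

(c) Draw $2\tau$ independent indices from $p$. Obtain $v_{l+1}$ by adding to $v_l$ the sample mean of $\nabla F_i(x^k+d_{l+1})-\nabla F_i(x^k+d_l)$.

The procedure uses at most $4\tau^2\le4s_k$ evaluations.

**Lemma 3.2.** *Suppose that Assumption 1 holds. Given the past, an iteration of version A stops or accepts its step with probability at least $1/2$.*

*Proof.* The errors $v_l-\nabla R(d_l)$, stopped when the procedure ends, form a martingale starting at zero. Each increment has second moment at most $h^2/(2\tau)$. By Doob's inequality, all errors have norm at most $h$ with probability at least $1/2$. Assume this event.

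The optimality condition in (a) gives $G_l^T(d_{l+1}-d_l)=-h\|G_l\|$. Since $\psi$ is convex and $\nabla R$ is $1$-Lipschitz,
$$Q(d_{l+1})-Q(d_l)\le-h\|G_l\|+\tfrac32h^2. \tag{7}$$
Hence $Q$ decreases by at least $\varepsilon h/8$ whenever $\|G_l\|>\varepsilon/4$, and every generated step has $Q\le\varepsilon r/8$. Every generated step is therefore admissible, because
$$\Psi_\theta(Ad_l)\le\psi(d_l)\le Q(d_l)+r^2/2\le\mu.$$

Suppose that the returned step $d$ fails the test in Step 5, and put $\lambda=\lambda(d)$. We verify (4). Since $r^4/(4\mu)\le\varepsilon r/256$, Lemma 3.1 yields
$$Q(d)>-\varepsilon r/8,\qquad\sum\big(\sqrt{\lambda_i}-\sqrt{p_i}\big)^2\le\varepsilon r/\mu. \tag{8}$$
By (7) and the first inequality, the procedure ended with $\|G_l\|\le\varepsilon/4$. Thus $\|\nabla Q(d)\|\le\varepsilon/4+2h=3\varepsilon/8$.

The second inequality in (8) gives $\|\lambda-p\|_1\le2\sqrt{\varepsilon r/\mu}$. Therefore, by (6),
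$$\Big\|\sum\lambda_i\nabla F_i(x^k+d)\Big\|=\Big\|\nabla Q(d)+\sum(\lambda_i-p_i)\nabla\rho_i(d)\Big\|\le\frac{3\varepsilon}8+2\sqrt{\frac{\varepsilon r^3}\mu}\le\frac{5\varepsilon}8.$$
By (5), (6) and (8),
$$2\sqrt\mu\sum_{i\in I\setminus I_k}\lambda_i\le2\sqrt\mu\,\big(2\varepsilon r/\mu+2\varepsilon^{10}\big)\le\varepsilon/4.$$
This proves the first inequality in (4).

Finally, $\psi(d)\ge-\varepsilon r/8-r^2/2\ge-\mu$, so $\lambda_i\le e^4p_ie^{4\theta a_i^Td}$. Lemma 2.2 with $w=3d$ gives the second inequality in (4). ∎

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold. Version A, which does not use the value of $s$, stops at an $\varepsilon$-FJ point after an expected number of*
$$O\big(\sqrt s\,\varepsilon^{-2}+s\Lambda^{1/3}\varepsilon^{-5/3}+m\Lambda^{1/2}\varepsilon^{-3/2}\big)$$
*evaluations.*

*Proof.* By Lemma 2.1(iii), the iterates travel a distance of at most $96/\varepsilon$. The base point therefore changes at most $96/(\varepsilon\sqrt\mu)$ times. Together with Step 0, this accounts for the last term.

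For $i\in I_k$, (2) gives $f_i(x^k)\ge-\varepsilon/2-4\mu\ge-\varepsilon$. Hence $s_k\le s+1$. Steps 2–4 cost at most $6s_k$ evaluations. The working set does not change until a step is accepted, and by Lemma 3.2 the expected wait for acceptance or termination is at most two iterations. The expected cost of these steps is thus at most
$$12(s+1)+12\cdot\frac{96}\varepsilon\cdot\frac{C}{\varepsilon}\max\big\{\sqrt s,\ s(\varepsilon^2/\mu)^{1/3}\big\},$$
where we used $\sum r_k\le96/\varepsilon$ and bounded $s_k/r_k$ from the definition of $\tau$. This gives the first two terms. ∎

## 4. Complexity for large working sets

Version B avoids the term $s\varepsilon^{-5/3}$ by sampling the changes of the multipliers too. To keep the sampling errors from accumulating, it applies the idea of Lemma 3.1 on every dyadic time scale. The nested anchors below are reminiscent of recursive regularization [1], but they act on the multipliers. In this section $F_i=f_i$ for all $i$.

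Put $\theta_l=(l+1)\theta$. Let $J$ be the largest integer for which
$$h=\frac\varepsilon{32\theta_J},\qquad r=2^Jh\qquad\text{satisfy}\qquad(J+1)r^2\le\mu.$$
Then $J=O(\ln(1/\varepsilon))$ and $(J+1)r^2\ge\mu/4$. For small $\varepsilon$, it follows that $r\ge\varepsilon$ and $\theta_J\varepsilon r\le1$. Put $\eta=\varepsilon/(16(J+1))$.

For a list of anchors $Y=(y_1,\dots,y_l)$ with $0\le l\le J$, define
$$\lambda_i^Y(d)=p_i\exp\Big(\theta\Big[u_i(d)+\sum_{j=1}^l\big(u_i(d)-u_i(y_j)\big)\Big]\Big),\qquad Z^Y=\sum_{i\in I_0}\lambda_i^Y,\qquad P^Y=\frac{Z^Y}{\theta_l}.$$
Then $\nabla P^Y(d)=\sum\lambda_i^Y(d)g_i(x^k+d)$. If $Y'=(Y,y)$, then $\lambda^{Y'}(y)=\lambda^Y(y)$. So appending the current point to the list changes neither $Z$ nor $\nabla P$ at that point. Write
$$H^Y(y,d)=\sum_{i\in I_0}\Big(\sqrt{\lambda_i^Y(d)}-\sqrt{\lambda_i^Y(y)}\Big)^2.$$

**Lemma 4.1.** *If $Y$ has length $l<J$ and $Y'=(Y,y)$, then*
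$$P^Y(y)-P^Y(d)\ge P^{Y'}(y)-P^{Y'}(d)+\frac{\mu\,H^Y(y,d)}{6(J+1)^2}.$$

*Proof.* Put $\alpha=\theta_l$, $\beta=\alpha+\theta$ and $\delta_i=u_i(d)-u_i(y)$. The difference of the two decreases is $\sum\lambda_i^Y(y)\Gamma(\delta_i)$, where
$$\Gamma(\delta)=\int_0^\delta(e^{\beta t}-e^{\alpha t})\,dt.$$
Since $\theta/\beta^2\ge\mu/(J+1)^2$, it suffices to show that $\Gamma(\delta)\ge\theta(e^{\alpha\delta/2}-1)^2/(6\beta^2)$.

For $\delta\ge0$, this follows from
$$\Gamma(\delta)\ge\theta\int_0^\delta te^{\alpha t}dt,\qquad(e^{\alpha\delta/2}-1)^2\le\frac{\alpha^2}2\int_0^\delta te^{\alpha t}dt.$$
For $\delta<0$, it follows from
$$\Gamma(\delta)\ge\theta\int_0^{|\delta|}te^{-\beta t}dt\ge\frac{\theta\min\{1,\beta|\delta|\}^2}{2e\beta^2},\qquad1-e^{\alpha\delta/2}\le\min\{1,\beta|\delta|\}.\qquad∎$$

**Procedure B.** Return $\mathrm{Descend}(\emptyset,0,\sum p_ia_i)$, where $\mathrm{Descend}(Y,d,v)$ is defined as follows.

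(a) Suppose that $Y$ has length $J$. If $\|v\|\le\varepsilon/4$, *halt*: all pending calls return $d$. Otherwise return $d-hv/\|v\|$.

(b) Suppose that $Y$ has length $l<J$. Compute $d'=\mathrm{Descend}((Y,d),d,v)$. Obtain $v'$ by adding to $v$ the estimate of $\nabla P^Y(d')-\nabla P^Y(d)$ from Lemma 4.2. Return $\mathrm{Descend}((Y,d'),d',v')$.

All points lie on a path of length at most $r$ starting at $0$. In (b), $\|d'-d\|\le\Delta_l:=2^{-l}r$.

We use Bernstein's inequality in Hilbert space [15]. If $\|\xi\|\le M$ and $\mathbb E\|\xi\|^2\le V$, then the mean $\bar\xi$ of $N$ independent copies of $\xi$ satisfies
$$\Pr\big(\|\bar\xi-\mathbb E\xi\|\ge t\big)\le2\exp\Big(-\frac{Nt^2}{2V+4Mt}\Big). \tag{9}$$

**Lemma 4.2.** *There is an estimator for (b), using evaluations only at $x^k+d$, $x^k+d'$ and the points $x^k+y_j$, with the following property. If $Z^Y(d)\le1$ and $Z^Y(d')\le1$, then with probability at least $1-4\varepsilon^{10}$ its error is at most $\eta$ and its cost is*
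$$\tilde O\big(1+\varepsilon^{-2}(\Delta_l+H^Y(d,d'))\big).$$

*Proof.* Write $\lambda=\lambda^Y(d)$ and $\lambda'=\lambda^Y(d')$. Replacing each $u_i$ by its linear part gives known vectors $\hat\lambda,\hat\lambda'$. Their entries are within a factor $e$ of the true ones, since $\theta(2J+1)r^2/2\le1$.

Draw $i$ with probability $\pi_i$ proportional to $\hat\lambda_i+\hat\lambda_i'$. Then $\pi_i\ge(\lambda_i+\lambda_i')/15$. The vector
$$\xi=\pi_i^{-1}\big(\lambda_i'g_i(x^k+d')-\lambda_ig_i(x^k+d)\big)$$
is an unbiased estimate and costs at most $J+2$ evaluations. We have
$$|\lambda_i'-\lambda_i|\le\tfrac12\theta_J\Delta_l(\lambda_i+\lambda_i'),\qquad(\lambda_i'-\lambda_i)^2\le2(\lambda_i+\lambda_i')\big(\sqrt{\lambda_i'}-\sqrt{\lambda_i}\big)^2.$$
Consequently,
$$\|\xi\|\le M:=15\theta_J\Delta_l,\qquad V:=\mathbb E\|\xi\|^2\le60H^Y(d,d')+30\Delta_l^2.$$

First, average $\|\xi\|^2$ over $\lceil80\Lambda M/\eta\rceil$ samples to obtain $\hat V$. Applying (9) to $\|\xi\|^2$ shows that $|\hat V-V|\le V/2+M\eta$, except with probability $2\varepsilon^{10}$. Then average $\xi$ over $\lceil80\Lambda(\hat V+M\eta)/\eta^2\rceil$ new samples. By (9), the error is at most $\eta$, except with a further probability $2\varepsilon^{10}$. The number of samples is $O(1+\Lambda(V/\eta^2+M/\eta))$, which gives the stated cost. ∎

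Call an estimate *good* if it has the error and cost stated in Lemma 4.2. The *decrease* of a call is the value of $P^Y$ at its starting point minus the value at the point it returns. Let $D$ be the decrease of the outermost call. For the final point $d$,
$$D=\mu\big(1-Z^\emptyset(d)\big)\le\min\{\mu,\,-\Psi_\theta(u(d))\}. \tag{10}$$

**Lemma 4.3.** *As long as all previous estimates are good, all generated steps are admissible and the hypothesis of Lemma 4.2 holds. If all estimates of an iteration are good, then the iteration stops or accepts its step, and Procedure B costs $\tilde O(r\varepsilon^{-2}+D\varepsilon^{-3})$ evaluations.*

*Proof.* We show by induction along the execution that a call at level $l$ starts with
$$Z^Y(d)\le1,\qquad\|v-\nabla P^Y(d)\|\le l\eta,$$
and that $P^Y$ does not exceed its starting value at any point generated during the call.

Consider a move at level $J$. Along it, $Z^Y\le e^{\theta_Jh}\le2$, so $\nabla P^Y$ has Lipschitz constant at most $2(\theta_J+1)\le4\theta_J$. The decrease is therefore at least
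$$h(\varepsilon/4-\varepsilon/16)-2\theta_Jh^2=\varepsilon h/8.$$
Lemma 4.1 passes a nonnegative decrease from each pending call to its parent. Appending an anchor preserves $Z$ and $\nabla P$, and each estimate adds at most $\eta$ to the error. This completes the induction. At level $0$ we obtain $\Psi_\theta(u(d))\le0$ at every generated point, so $\Psi_\theta(Ad)\le r^2/2$ and the step is admissible.

Adding the inequalities of Lemma 4.1 over all calls gives
$$D\ge\frac{\varepsilon h}8\,(\text{number of moves})+\frac\mu{6(J+1)^2}\sum_{\text{estimates}}H^Y(d,d'). \tag{11}$$
There are at most $2^l$ estimates at level $l$, and $2^J=\tilde O(r\varepsilon^{-2})$. The cost bound now follows from Lemma 4.2 and (11).

If $D\ge\varepsilon r/16$, the step passes the test in Step 5 by (10). Suppose that $D<\varepsilon r/16$. By (11), the procedure halted, say at $d$ with list $Y$. Put $Z=Z^Y(d)$.

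For each call containing the halt, its initial mass minus $Z$ is at most $\theta_J$ times its decrease. This is trivial at level $J$. It passes from child to parent by Lemma 4.1, because the mass that a parent at level $l$ loses before calling the child is $\theta_l$ times its decrease up to that moment. Hence $1-Z\le\theta_JD\le1/2$.

The probability vector $\lambda=\lambda^Y(d)/Z$ therefore satisfies
$$\Big\|\sum\lambda_ig_i(x^k+d)\Big\|\le2\Big(\frac\varepsilon4+\frac\varepsilon{16}\Big)\le\varepsilon,\qquad\lambda_i\le2e\,p_ie^{\theta a_i^T(d+w)},$$
where $w=\sum_j(d-y_j)$. Since $(\varepsilon+r)\|w\|\le2Jr^2\le2\mu$, Lemma 2.2 applies and (4) holds. ∎

**Theorem 4.4.** *Suppose that Assumption 1 holds. With probability at least $3/4$, version B stops at an $\varepsilon$-FJ point within $\tilde O(m\varepsilon^{-3/2}+\varepsilon^{-3})$ evaluations.*

*Proof.* While all estimates are good, Lemmas 2.1 and 4.3 allow at most $1+96/(\varepsilon r)$ iterations. These contain $O(1/(\varepsilon h))=O(\varepsilon^{-4})$ estimates. By a union bound, all estimates are good with probability at least $3/4$.

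In that event, (10) and Lemma 2.1(iii) give $\sum D\le6+\mu$. So Procedure B costs $\tilde O(\varepsilon^{-3})$ in total. All other steps cost $O(m/(\varepsilon r))=\tilde O(m\varepsilon^{-3/2})$. ∎

Theorem 3.3 with Markov's inequality, together with Theorem 4.4, proves the upper bound in Theorem 1.1.

## 5. Lower bounds

Both constructions hide a chain of random directions, following [4]. The notation of this section is independent of Sections 2–4. Fix the following functions.

- $\chi:\mathbb R\to[0,1]$ is smooth and nondecreasing, with $\chi=0$ on $(-\infty,3/4]$ and $\chi=1$ on $[1,\infty)$.
- $\sigma(t)=0$ for $t\le0$, $\sigma(t)=t^2/2$ on $[0,1]$, and $\sigma(t)=t-1/2$ for $t\ge1$.
- $\pi:\mathbb R^D\to\mathbb R^D$ is a smooth radial map with $\pi(y)=y$ for $\|y\|\le7$ and $\|\pi\|\le8$. Its first two derivatives are bounded independently of $D$.

For unit vectors $U_1,\dots,U_T\in\mathbb R^D$ and $y=(y_1,\dots,y_T)\in(\mathbb R^D)^T$, put
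$$t_j=U_j^T\pi(y_j),\qquad S_j=\sum_{l=j}^T\chi(t_l),\qquad q=\sum_{j=1}^T\sigma(\|y_j\|-6).$$
The functions $S_j$ and $q$ are nonnegative and separable over the blocks, with $C$-Lipschitz gradients. Hence
$$\|\nabla S_j\|^2\le CS_j,\qquad\|\nabla q\|^2\le Cq. \tag{12}$$

We need one elementary estimate. Let $\|y_j\|\le7$, and let $a\ge0$ vanish unless $\|y_j\|\ge6$. Suppose that $b>0$ implies $t_j\le3$, and that $b<0$ implies $t_j\ge0$. Then
$$\Big\|a\frac{y_j}{\|y_j\|}-bU_j\Big\|\ge\sqrt{a^2+b^2-a|b|}\ge\frac12\max\{a,|b|\}, \tag{13}$$
where the first term is read as zero if $a=0$.

In both proofs we fix the random choices of the algorithm, average over the instance, and treat the output as one additional query.

The first construction spreads each direction over all $s$ constraints. Such spreading is used for finite sums in [14], and the cutoff below is modeled on [2]. We give a direct construction because we need bounded gradients and must exclude every choice of multipliers.

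**Theorem 5.1.** *There is $c_1>0$ such that $N(m,s,\varepsilon)\ge c\sqrt s\,\varepsilon^{-2}$ whenever $2\le s\le\min\{m,c_1/\varepsilon\}$.*

*Proof.* **Construction.** For each $j$, independently choose a uniformly random orthonormal frame $u_{j1},\dots,u_{js}$ in $\mathbb R^D$. Let $U_j=s^{-1/2}\sum_iu_{ji}$ and $t_0=1$. With a large absolute constant $K$, define
$$H(y)=Kq-\sum_{j=1}^T\chi(t_{j-1})(t_j+8),$$
$$E_i(y)=\sum_{j=1}^T\big(1-\chi(S_j)\big)\,\chi(t_{j-1})\,\big(s^{-1/2}U_j-u_{ji}\big)^T\pi(y_j).$$
Then $\sum_iE_i=0$ and $H\ge-16T$. Also $\|\nabla H\|\le C\sqrt T$, and $\nabla H$ is $C$-Lipschitz.

The first two derivatives of $E_i$ are bounded by $C$. Indeed, by (12), the factor $1-\chi(S_j)$ has bounded first and second derivatives, and it vanishes with them unless $S_j\le1$. The rest of the $j$th term depends on two consecutive blocks. Its value, gradient and Hessian are bounded by $C\chi(t_{j-1})$, $C\chi(t_{j-1})^{1/2}$ and $C$, respectively. So the first two derivatives of $E_i$ along a unit vector $(e_1,\dots,e_T)$, with $e_0=0$, are bounded by
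$$C\sum_{j:\,S_j\le1}\big(\chi(t_{j-1})^{1/2}+\|e_{j-1}\|+\|e_j\|\big)^2.$$
This is at most $C$, because $\sum_{j:S_j\le1}\chi(t_{j-1})\le2$.

Put $r=C_1\varepsilon\sqrt s$ and $T=\lfloor c_2/(\varepsilon r)\rfloor$. In the variables $(x,w)\in\mathbb R^{DT}\times\mathbb R^s$, with $y=x/r$, define
$$f_0=\frac1{2s}\sum_{i=1}^sw_i,\qquad f_i=20\varepsilon r\big(H+\sqrt s\,E_i\big)-\frac{w_i}2\quad(1\le i\le s),$$
and $f_i\equiv-1$ for $i>s$. Start at $x=0$, with $w$ chosen to make the first $s$ constraints active. There $f_0\le0$.

The gradients have Lipschitz constant $C\varepsilon\sqrt s/r$, and their $x$-parts have norm at most $C\varepsilon(\sqrt T+\sqrt s)$. On the feasible set, $f_0\ge20\varepsilon rH\ge-320\varepsilon rT$. Thus Assumptions 1 and 2 hold if $C_1$ is large and $c_1,c_2$ are small.

**Every $\varepsilon$-FJ point has $t_T\ge1$.** Suppose that $t_T<1$, and take the least $j$ with $t_j<1$. If $\|y_j\|\le7$, the $j$th block of $\nabla H$ has the form (13) with $b\ge1$. If $\|y_j\|>7$, the term $Kq$ contributes a vector of norm $K$ to that block, which dominates the other terms. In both cases $\|\nabla H\|\ge1/2$.

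Let $\lambda$ satisfy (1). The $w$-part of the gradient gives
$$\sum_{i=1}^s|\lambda_i-\lambda_0/s|\le2\varepsilon\sqrt s.$$
The constant constraints have total weight at most $\varepsilon$. Hence $\sum_{i=1}^s\lambda_i\ge1/4$. Since $\sum_iE_i=0$, the $x$-part of the gradient has norm at least $20\varepsilon(1/8-C\varepsilon s)$. This exceeds $\varepsilon$ if $c_1$ is small, a contradiction.

**Counting queries.** Divide the queries into phases of length $L=\lceil s/1024\rceil$. In phase $j\le T$, consider the modified oracle that replaces $\chi(t_l)$ by zero for all $l\ge j$. It agrees with the true oracle at any point where $t_l<1/2$ for all $l\ge j$.

In the modified function $H+\sqrt s\,E_i$, the terms containing $U_j$ cancel. Its value and gradient therefore depend only on the first $j-1$ frames and on $u_{ji}$.

Before a query in phase $j$, condition on the first $j-1$ frames and on the at most $L-1$ vectors of frame $j$ used so far. The query point is then determined. The known vectors contribute at most $8\sqrt{(L-1)/s}\le1/4$ to $t_j$. For each $l\ge j$, the unknown part of $U_l$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $D-s$. By Chebyshev's inequality,
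$$\Pr(t_l\ge1/2)\le\frac{1024}{D-s}.$$

Take $D$ so large that $1024LT^2/(D-s)\le1/4$. With probability at least $3/4$, the two oracles then agree on the first $LT$ queries, and all these queries have $t_T<1/2$. An algorithm with fewer than $LT$ evaluations thus succeeds with probability at most $1/4$ on average. Finally, $LT\ge c\sqrt s\,\varepsilon^{-2}$. ∎

In these instances, the gradients of the active constraints are linearly independent everywhere. So the factor $\sqrt s$ is not caused by a failure of linear independence.

The second construction hides each direction in a single randomly chosen constraint, as is done for convex maxima in [5]. Here that constraint acts as a wall which deflects the descent path into the next direction.

**Theorem 5.2.** *For $2\le s\le m$, we have $N(m,s,\varepsilon)\ge cm\varepsilon^{-3/2}$.*

*Proof.* **Construction.** Fix $U_1$. Choose $U_2,\dots,U_T$ uniformly on the unit sphere and $i_0,\dots,i_{T-1}$ uniformly in $\{1,\dots,m-1\}$, all independently. Put $t_0=2$. Fix smooth nondecreasing functions with the following properties.

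- $\varphi=-8$ on $(-\infty,1]$ and $\varphi=2$ on $[2,\infty)$.
- $\omega=0$ on $(-\infty,1/2]$, $\omega'=1$ on $[3/4,2]$, and $\omega=3$ on $[3,\infty)$.
- $\zeta(t)=t$ for $t\le1$, and $\zeta$ is constant on $[2,\infty)$.

Define the walls
$$W_j=\sigma\big(\varphi(t_j)-t_{j+1}-10S_{j+1}\big),\qquad0\le j<T.$$
If $W_j>0$, then $t_j>1$ and $S_{j+1}<1$, so $t_l<1$ for all $l>j$. Hence at most one wall is positive at any point, and the others vanish there together with their gradients.

Put $r=C_2\sqrt\varepsilon$, $T=\lfloor c_3/(\varepsilon r)\rfloor$ and $y=x/r$. Define
$$f_0=-C_3\varepsilon r\sum_{j=1}^T\omega(t_j),\qquad f_m=8\varepsilon\Big(\zeta(q)-\frac12\Big),\qquad f_i=8\varepsilon\Big(\sum_{j:\,i_j=i}W_j-\frac12\Big)\quad(1\le i<m),$$
where $C_3=8(1+\max\varphi')$. The starting point $y=(U_1,0,\dots,0)$ is feasible.

By (12) and the disjointness of the walls, $\zeta(q)$ and the sums of walls have gradients that are bounded by $C$ and $C$-Lipschitz. The gradient of $f_0$ has norm $O(\varepsilon\sqrt T)=O(\varepsilon^{1/4})$ and Lipschitz constant $O(\sqrt\varepsilon)$. Also $-3C_3c_3\le f_0\le0$. So Assumption 1 holds if $C_2$ is large and $c_3$ is small. Assumption 2 holds because at most two constraints exceed $-4\varepsilon$ at any point.

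**Every $\varepsilon$-FJ point has $t_T>3/4$.** Suppose that $x$ is feasible, $t_T\le3/4$, and $\lambda$ satisfies (1). Feasibility gives $q\le1/2$, so $\|y_j\|\le7$ for all $j$. It also gives $W_j\le1/2$ for all $j$.

Let $j_*<T$ be the largest index with $t_{j_*}>3/4$. Then $S_{j_*+1}=0$. If $t_{j_*}\ge2$, then $W_{j_*}\ge\sigma(5/4)>1/2$, which is impossible. Hence $j_*\ge1$ and $\omega'(t_{j_*})=1$.

Put $\nu_j=(8\varepsilon/r)\lambda_{i_j}\sqrt{2W_j}$ for $j<T$, and $\nu_T=0$. The $j$th block of $\sum\lambda_ig_i(x)$ has the form (13), with
$$a_j=\frac{8\varepsilon}r\lambda_m\,\sigma'(\|y_j\|-6),\qquad b_j=C_3\varepsilon\lambda_0\,\omega'(t_j)+\nu_{j-1}-\nu_j\varphi'(t_j)+10\chi'(t_j)\sum_{l<j}\nu_l.$$
Here $b_j>0$ implies $t_j\le3$, and $b_j<0$ implies $t_j>1$. So (1) and (13) give $\|(a_j)_j\|\le2\varepsilon$ and $|b_j|\le2\varepsilon$.

If $W_j>0$, then $t_{j+1}<1$, so $\nu_j\le b_{j+1}$. Thus $\nu_j\le2\varepsilon$ for all $j$. The inequality $b_{j_*}\le2\varepsilon$ now yields $\lambda_0\le1/4$.

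By (1), the constraints with $f_i\le-2\varepsilon$ have total weight at most $1/2$. There are at most two other constraints.

- If $W_j>1/4$, then $\nu_j\le2\varepsilon$ gives $\lambda_{i_j}\le r$.
- If $q>1/4$, then $\|(a_j)_j\|=(8\varepsilon/r)\lambda_m\sqrt{2q}\le2\varepsilon$ gives $\lambda_m\le r$.

The total weight is at most $3/4+2r<1$, a contradiction.

**Counting queries.** Begin in stage $1$, and pass from stage $j<T$ to stage $j+1$ just after the algorithm queries the index $i_j$. In stage $j$, consider the modified oracle that deletes $\omega(t_l)$, $\chi(t_l)$ and $W_l$ for all $l>j$. It agrees with the true oracle at any point where $t_l<1/2$ for all $l>j$.

Until $i_j$ is queried, its answers depend only on $U_1,\dots,U_j$ and $i_0,\dots,i_{j-1}$. The answer that ends the stage depends in addition on $U_{j+1}$. So, before each query of stage $j$, the vectors $U_l$ with $l>j$ are still uniform, and $\Pr(t_l\ge1/2)\le256/D$. Also, $i_j$ is uniform given everything before stage $j$. The stage therefore ends within $(m-1)/8$ queries with probability at most $1/8$.

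Suppose that the algorithm makes at most $(m-1)(T-1)/16$ evaluations. To reach stage $T$, it must finish at least half of the $T-1$ stages within $(m-1)/8$ queries each. By Markov's inequality, this has probability at most $1/4$. For large $D$, the probability that some query in some stage $j$ has $t_l\ge1/2$ with $l>j$ is also at most $1/4$. Outside these two events, the oracles agree and the output has $t_T<1/2$. The average success probability is thus at most $1/2$. Since $T\ge c\varepsilon^{-3/2}$, the theorem follows. ∎

If $s>c_1/\varepsilon$, then $\sqrt s\,\varepsilon^{-2}\le c_1^{-1/2}m\varepsilon^{-3/2}$. Theorems 5.1 and 5.2 therefore give the lower bound in Theorem 1.1 for all $2\le s\le m$.

## 6. Conclusions

Under Assumptions 1 and 2, with $2\le s\le m$ fixed, the optimal dimension-independent number of evaluations is $\Theta(\sqrt s\,\varepsilon^{-2})$ as $\varepsilon\to0$. It is attained without leaving the feasible set, by a method that samples only $O(\sqrt s)$ members of its working set at each inner step. The remaining constraints cost $\tilde O(\varepsilon^{-3/2})$ evaluations each, and this order is necessary up to logarithms.

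Within the range of Theorem 1.1, the complexity is determined up to logarithms unless $s>\max\{\varepsilon^{-2/3},m\varepsilon^{1/6}\}$ and $m<\varepsilon^{-3/2}$. In that window the bounds differ by a factor of at most $\tilde O(\varepsilon^{-1/6})$, and we have not closed the gap. The results concern evaluations only, and no claim is made about arithmetic cost or numerical performance.
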